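# How much information is lost by pooling likelihood-free posteriors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-free posteriors built from different summary statistics can be pooled to avoid one high-dimensional analysis. We study what any pooling rule can achieve from independent posterior draws, when the model is correct and the summaries are asymptotically normal. For smooth posteriors of Laplace type, under a local limit theorem and a generic rank condition, we derive the efficiency bound and a rule that attains it. With $o(n)$ draws, where $n$ is the sample size, a matrix-weighted average of the means is optimal. With more draws, higher posterior cumulants can carry first-order information, and beyond an explicit power of $n$ nothing is lost. Accept/reject approximate Bayesian computation (ABC) with a tolerance of order $n^{-1/2}$ behaves differently. For Euclidean distances, under tail conditions and another generic rank condition, any diverging number of draws permits lossless pooling. For any norm, including infinite-dimensional discrepancies that obey a central limit theorem, the midrange of the ABC draws is efficient as first $n$ and then the number of draws diverge. In that limit, for regular univariate iid models with enough moments, the midrange of a Wasserstein ABC sample attains the Cramér–Rao bound.

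## 1 Introduction

Likelihood-free inference (LFI) replaces evaluation of a likelihood by simulation from the model. Its two classical forms, approximate Bayesian computation (ABC) and Bayesian synthetic likelihood (BSL; Price et al., 2018), compare observed and simulated summary statistics. A long vector of summaries retains more information, but is much harder to match (Blum, 2010).

Frazier, Drovandi, Kock and Nott (2022) proposed running separate low-dimensional analyses and mixing the resulting posteriors. They derived the best mixing weight for two posteriors, and measured by simulation how far the mixture falls short of the joint analysis. They left open the treatment of more than two posteriors, non-linear pools, unequal Monte Carlo errors, and posteriors based on general discrepancies. Behind all of these lies one question: how much of the information in the summaries survives in the output of the separate analyses?

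We give three answers. Throughout, the model is correctly specified, the draws are independent, and a pooling rule may be any function of the draws.

Firstly, we find the efficiency bound for pooling any fixed number of smooth posteriors of Laplace type, under a local limit theorem and a generic rank condition (Theorem 1). The bound depends on how the number of draws $M$ compares with the sample size $n$. It can rise when $M$ passes through each of the orders $1,n,n^2,\dots$, and it is attained by a rule that uses one more posterior cumulant at each step. With $p$ parameters and $d$ summaries in each analysis, pooling is generically lossless exactly when $M/n^{\rho-1}\to\infty$, where $\rho$ is the least integer with $\binom{p+\rho}{p}>d$.

Secondly, we show that a cruder posterior can be a better input. Suppose each analysis is accept/reject ABC with Euclidean distance and a tolerance of order $n^{-1/2}$. Under tail conditions and a generic rank condition, pooling is then lossless whenever $M\to\infty$, however slowly (Theorem 2). The shape of the ABC posterior records the components of the summary that a Gaussian limit discards.

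Lastly, we treat ABC at the same tolerance with an arbitrary norm, applied to a possibly infinite-dimensional statistic that obeys a central limit theorem. The smallest and largest draws recover the efficient estimator and its standard error, as first $n$ and then $M$ diverge (Theorem 3). This needs no knowledge of the model. For Wasserstein ABC in regular univariate iid models with enough moments, the variance attained is that of maximum likelihood.

Section 2 sets out the problem. Section 3 treats summary-based posteriors, Section 4 treats general discrepancies, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Likelihood-free inference and pooling

### 2.1 Setup

We observe data of size $n$ from $P_\theta^{(n)}$, where $\theta\in\Theta\subseteq\mathbb R^p$ has prior density $\pi$. There are $k$ summary vectors $S_j\in\mathbb R^{d_j}$, stacked as $S$. Analysis $j$ defines a posterior $\widetilde\pi_j(\theta\mid S_j)$ and returns $M_j\ge1$ draws from it. Given the data, all draws are independent.

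A *pooling rule* is an estimator $\widehat\theta$ computed from these draws. It may use any knowledge of the model, but it does not see $S$. The mean or median of any pool formed from the draws is such a rule.

Fix an interior point $\theta_0$ and write $\theta_{n,h}=\theta_0+h/\sqrt n$. The symbol $\Rightarrow$ denotes weak convergence, and $C$ denotes a positive constant that may vary.

**Assumption 1.** Near $\theta_0$ there are a continuously differentiable map $b(\theta)$ and a continuous positive-definite matrix $V(\theta)$, partitioned like $S$. Put $B=\nabla b(\theta_0)$ and $V=V(\theta_0)$, with blocks $B_j$ and diagonal blocks $V_j$. Each $B_j$ has rank $p$. For every $h$, the law of
$$X_n=\sqrt n\{S-b(\theta_0)\}$$
under $\theta_{n,h}$ converges in total variation to $N(Bh,V)$.

Convergence in total variation is used only for lower bounds on risk. Weak convergence suffices elsewhere. The information in $S$ is $\mathcal I_S=B^\top V^{-1}B$.

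**Definition.** Pooling is *lossless* if some rule satisfies, under every $\theta_{n,h}$,
$$\sqrt n(\widehat\theta-\theta_0)=\mathcal I_S^{-1}B^\top V^{-1}X_n+o_p(1).$$

In that case $N(\widehat\theta,\mathcal I_S^{-1}/n)$ merges in total variation with the joint posterior $\pi(\theta\mid S)$, whenever the latter satisfies its Bernstein–von Mises theorem.

### 2.2 Earlier work

Frazier et al. (2022) optimise a scalar weight in a linear opinion pool (Stone, 1961), and Yao et al. (2023) fit several forms of combination by simulation. Optimal matrix weights for averaging correlated estimators are classical; see Lavancier and Rochet (2016). These results optimise within a chosen family of rules.

Frazier et al. (2018) and Li and Fearnhead (2018a,b) obtained the limit of a summary-based ABC posterior. At tolerances of order $n^{-1/2}$ the acceptance rate can be kept away from zero, but the limit is not Gaussian, and its mean can be inefficient when $d_j>p$. Regression adjustment repairs this by using the simulated summaries. For discrepancies, Bernton et al. (2019) prove concentration, and Frazier (2020) studies efficiency at tolerances $o(n^{-1/2})$.

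The idea that higher derivatives of a log-likelihood recover information missed by its maximiser goes back to Fisher (1925); see also Efron and Hinkley (1978). For one likelihood this is a higher-order effect. In pooling it is of first order, because a statistic that is ancillary in one analysis can be correlated with the estimation error of another. Blocker and Meng (2013) discuss more generally how separately sufficient reductions can fail to be jointly sufficient.

## 3 Optimal pooling of summary-based posteriors

### 3.1 Asymptotic framework

**Assumption 2.** There are closed balls $\Theta_0$ around $\theta_0$ and $\mathcal S_j$ around $b_j(\theta_0)$ such that the following hold.

(i) Uniformly in $s\in\mathcal S_j$, $\widetilde\pi_j(\cdot\mid s)$ has mass $O(n^{-a})$ outside $\Theta_0$, for every $a$.

(ii) On $\Theta_0$ its density is proportional to $\exp\{-nJ_j(\theta,s)-R_{j,n}(\theta,s)\}$. The functions $J_j$ and $R_{j,n}$, and their derivatives of each order, are bounded on $\Theta_0\times\mathcal S_j$ uniformly in $n$.

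(iii) $\nabla_\theta^2J_j$ is positive definite there, and $\nabla_\theta J_j(\theta,s)=0$ at $s=b_j(\theta)$ for $\theta$ near $\theta_0$.

This is the usual setting of Laplace's method. For BSL with exact, smooth moments and a smooth positive prior,
$$J_j(\theta,s)=\tfrac12\{s-b_j(\theta)\}^\top V_j(\theta)^{-1}\{s-b_j(\theta)\}.$$
The exact posterior given sample quantiles of a smooth positive density also has the form (ii). There $J_j=-\sum_iw_i\log\{F_\theta(s_i)-F_\theta(s_{i-1})\}$, where the $w_i$ are the gaps between quantile levels.

Let $\Sigma_j$ be the inverse of $\nabla^2_\theta J_j$ at $(\theta_0,b_j(\theta_0))$. For $x\in\mathbb R^{d_j}$ and $m\ge1$, define
$$\eta_j(\theta)=-\nabla_sJ_j\{\theta,b_j(\theta_0)\},\qquad L_{j,m}x=\nabla_\theta^m\{\eta_j(\theta)^\top x\}\big|_{\theta=\theta_0}.$$
The symmetric tensor $L_{j,m}x$ describes how a change $x$ in the summary moves the $m$th derivative of the log posterior. Define matrices $G_{j,m}$ by
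$$x^\top G_{j,m}x=\frac1{m!}\big\|(\Sigma_j^{1/2})^{\otimes m}L_{j,m}x\big\|^2,$$
where the squared norm of a tensor is the sum of its squared entries. Differentiating the identity in (iii) gives $\Sigma_jL_{j,1}B_j=I_p$.

Say that analysis $j$ has *maximal rank at order $r$* if the linear map $(L_{j,1},\dots,L_{j,r})$ has rank
$$\min\Big\{d_j,\binom{p+r}{p}-1\Big\}.$$
Equivalently, it is injective or maps onto the symmetric tensors of orders $1,\dots,r$.

This always holds for $r\le1$. For BSL, $\eta_j(\theta)=V_j(\theta)^{-1}\{b_j(\theta)-b_j(\theta_0)\}$, whose Taylor coefficients are an invertible linear function of those of $b_j-b_j(\theta_0)$. Maximal rank at a given order therefore holds for Lebesgue-almost all values of those coefficients.

**Assumption 3.** For each $j$ there is an integer $r_j\ge0$ with
$$M_j/n^{r_j-1}\to\infty,\qquad M_j/n^{r_j}\to c_j\in[0,\infty),$$
and analysis $j$ has maximal rank at order $r_j$.

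Every polynomially bounded sequence $M_j$ has a subsequence with this growth. The case $r_j=0$ is that of a fixed number $c_j$ of draws.

Let $\mathcal N_j=\bigcap_{m\le r_j}\ker L_{j,m}$, which is all of $\mathbb R^{d_j}$ if $r_j=0$. Let the columns of $N$ be an orthonormal basis of $\mathcal N=\bigoplus_j\mathcal N_j$, and let $\Gamma$ be block diagonal with blocks $c_jG_{j,r_j+1}$. Define
$$\mathcal I_{\rm pool}=\mathcal I_S-B^\top V^{-1}N\{N^\top(V^{-1}+\Gamma)N\}^{-1}N^\top V^{-1}B, \tag{3.1}$$
where the last term is zero if $\mathcal N=\{0\}$.

### 3.2 The efficiency bound and a rule that attains it

Let $J_j^*(\tau,s)=\max_{\theta\in\Theta_0}\{\tau^\top\theta-J_j(\theta,s)\}$ and $K_{j,m}(s)=\nabla_\tau^mJ_j^*(0,s)$. Let $\widehat K_{j,m}$ be $n^{m-1}$ times the $m$th cumulant tensor of the empirical distribution of the draws from analysis $j$.

Stack these into $K(s)$ and $\widehat K$, using the orders $m\le r_j$, and also $m=r_j+1$ when $c_j>0$. Put
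$$\mu(\theta)=K\{b(\theta)\},\qquad A=\nabla\mu,\qquad \Omega=\dot KV\dot K^\top+\Xi,$$
where $\dot K$ is the derivative of $K$ at $b(\theta_0)$.

The matrix $\Xi$ accounts for Monte Carlo error. It vanishes except on the diagonal blocks of order $m=r_j+1$. There it is $m!/c_j$ times the operator $\Sigma_j^{\otimes m}$ on symmetric tensors.

With $\widetilde\theta$ the mean of the draws from the first analysis, define the *cumulant pool*
$$\widehat\theta_\star=\widetilde\theta+(A^\top\Omega^+A)^{-1}A^\top\Omega^+\{\widehat K-\mu(\widetilde\theta)\}. \tag{3.2}$$
Here $\Omega^+$ is the Moore–Penrose inverse, and all matrices are evaluated with $\widetilde\theta$ in place of $\theta_0$.

**Theorem 1.** *Let Assumptions 1–3 hold. Then $\mathcal I_{\rm pool}$ is positive definite, and:*

*(i) For every sequence of pooling rules, and every loss $\ell\ge0$ with closed, convex, symmetric sublevel sets,*
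$$\sup_{F\subset\mathbb R^p\text{ finite}}\ \liminf_n\ \max_{h\in F}\ \mathbb E_{\theta_{n,h}}\ell\{\sqrt n(\widehat\theta-\theta_{n,h})\}\ \ge\ \mathbb E\,\ell\{N(0,\mathcal I_{\rm pool}^{-1})\}.$$

*(ii) Under every $\theta_{n,h}$, $\sqrt n(\widehat\theta_\star-\theta_{n,h})\Rightarrow N(0,\mathcal I_{\rm pool}^{-1})$.*

*(iii) Pooling is lossless if and only if $N^\top V^{-1}B=0$.*

By (ii), the distribution $N(\widehat\theta_\star,\mathcal I_{\rm pool}^{-1}/n)$ is a pooled posterior whose central intervals and ellipsoids have asymptotically exact coverage.

If every $M_j=o(n)$, then $\widehat K$ contains only the means, and (3.2) is their generalised least squares average. Monte Carlo error enters the weights through the terms $\Sigma_j/M_j$. No rank condition is needed in this range, and no non-linear pool does better.

When $M_j$ reaches order $n$, the sample covariance of the draws resolves the $O(n^{-1/2})$ relative fluctuations of the posterior covariance. These carry information that the means can lack. A linear pool whose weights converge to constants cannot use it.

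Let $\rho_j$ be the least integer with $\binom{p+\rho_j}{p}>d_j$.

**Corollary 1.** *Let Assumptions 1–2 hold, let each analysis $j$ have maximal rank at all orders up to $\rho_j$, and let the $M_j$ grow at most polynomially. Pooling is lossless if*
$$M_j/n^{\rho_j-1}\to\infty\quad\text{for every }j. \tag{3.3}$$
*If $k\ge2$, then (3.3) is also necessary, except for a Lebesgue-null set of values of the off-diagonal blocks of $V$.*

For a scalar parameter the threshold is $n^{d_j-1}$. With four parameters, means and covariances suffice for up to fourteen summaries per analysis.

### 3.3 Example: a curved normal model

Let the observations be iid trivariate normal with mean $(\theta,\theta^2,\theta)$ and unit variances. The last two coordinates have correlation $\varrho\in(-1,1)$, and the first is independent of them. Take $S_1=(\bar y_1,\bar y_2)$, $S_2=\bar y_3$, a uniform prior on $[-1,1]$, and exact partial posteriors.

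At $\theta_0=0$ we have $\eta_1(\theta)=(\theta,\theta^2)$ and $G_{1,2}=\mathrm{diag}(0,2)$. If $M_1=M_2\to\infty$ and $M_1/n\to c$, then (3.1) gives
$$\mathcal I_{\rm pool}=1+\frac{1+2c}{1+2c(1-\varrho^2)},\qquad \mathcal I_S=1+\frac1{1-\varrho^2}.$$

The best fixed-weight linear pool has information $2$ for every $c$. For $\varrho=0.9$, the cumulant pool has information $3.17$ at $c=1$ and $4.79$ at $c=5$, against $6.26$ for the joint posterior. The reason is that $n$ times the first posterior variance is close to $1+2\bar y_2$, and $\bar y_2$ predicts the error in $\bar y_3$.

### 3.4 ABC with a non-negligible tolerance

The accept/reject ABC posterior for a statistic $S_j$ is
$$\widetilde\pi_j(\theta\mid s)\propto\pi(\theta)\,P^{(n)}_\theta(\|S_j-s\|\le\varepsilon_{j,n}).$$

**Assumption 4.** (i) $\sqrt n\,\varepsilon_{j,n}\to\varepsilon_j\in(0,\infty)$. (ii) The prior density is bounded, and is continuous and positive at $\theta_0$. (iii) The map $b_j$ is defined on all of $\Theta$, and for all $\theta$ and $n$,
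$$\|b_j(\theta)-b_j(\theta_0)\|\ge C^{-1}\min(\|\theta-\theta_0\|,1),\qquad \mathbb E_\theta\|\sqrt n\{S_j-b_j(\theta)\}\|^{p+1}\le C.$$

**Theorem 2.** *Let Assumptions 1 and 4 hold with Euclidean norms, and suppose that*
$$\mathrm{rank}\,[B_j,\ V_jB_j,\ \dots,\ V_j^{d_j-1}B_j]=d_j\quad\text{for every }j. \tag{3.4}$$
*Suppose every $M_j\to\infty$, at any rate. Then there are functions $\widehat S_j$ of the draws from analysis $j$, not depending on $\theta_0$, such that $\sqrt n(\widehat S_j-S_j)=o_p(1)$ under every $\theta_{n,h}$. In particular, pooling is lossless.*

Condition (3.4) is Kalman's controllability condition, and holds for almost every pair $(B_j,V_j)$. If it fails, the limiting posterior is unchanged when the summary is reflected in the column space of the matrix in (3.4). The kernel also matters: with a Gaussian kernel, the limiting posterior is Gaussian and depends on the summary through only $p$ numbers.

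In Section 3.3, replace $S_1$ by the equivalent summary $(\bar y_1,\bar y_1+\bar y_2)$, so that (3.4) holds. Then $\log n$ draws from each ABC posterior permit information $\mathcal I_S$. The same number of draws from the exact partial posteriors permit only $2$.

## 4 Posteriors based on general discrepancies

### 4.1 Efficiency of the midrange

Many discrepancies are norms of a difference between empirical measures. Examples are the maximum mean discrepancy and the 1-Wasserstein distance. We therefore consider one ABC analysis whose statistic $S$ takes values in a separable Banach space, and drop the index $j$.

**Assumption 5.** Under every $\theta_{n,h}$, $\sqrt n\{S-b(\theta_0)\}\Rightarrow Z+Bh$. Here $Z$ is a centred Gaussian element, and $B$ is an injective linear map from $\mathbb R^p$ into its Cameron–Martin space $\mathcal H$.

The information in this limit is the matrix $\mathcal I_S$ with $h^\top\mathcal I_Sh=\|Bh\|_{\mathcal H}^2$. In finite dimensions it equals $B^\top V^{-1}B$, as before.

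Given $M$ ABC draws, let $\theta^{\max}$ and $\theta^{\min}$ be their coordinatewise extremes. With $z_M=-\Phi^{-1}(1/M)$, put
$$\widehat\theta_{\rm mid}=\frac{\theta^{\max}+\theta^{\min}}2,\qquad \widehat\sigma=\frac{\theta^{\max}-\theta^{\min}}{2z_M}.$$

**Theorem 3.** *Let Assumptions 4 and 5 hold, for any norm. For fixed $M\ge3$, the pair*
$$\big(\sqrt n(\widehat\theta_{\rm mid}-\theta_{n,h}),\ \sqrt n\,\widehat\sigma\big)$$
*converges weakly under $\theta_{n,h}$ to a limit that does not depend on $h$. As $M\to\infty$, the first component of this limit converges weakly to $N(0,\mathcal I_S^{-1})$. The second converges in probability to the square roots of the diagonal entries of $\mathcal I_S^{-1}$.*

The norm and the tolerance distort the bulk of the ABC posterior. Its two tails, however, become symmetric about the efficient estimator.

### 4.2 Example: Wasserstein ABC

**Corollary 2.** *Let the data be iid and real-valued, with $\Theta$ compact and $\theta\mapsto P_\theta$ injective and weakly continuous. Suppose that $\sup_\theta\mathbb E_\theta|y_1|^{p+2}<\infty$, and that the model is differentiable in quadratic mean at $\theta_0$ with nonsingular Fisher information. Use ABC with the 1-Wasserstein distance, and let Assumption 4(i)–(ii) hold. Then the conclusions of Theorem 3 hold with $\mathcal I_S$ equal to the Fisher information.*

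In this iterated limit, the Wasserstein draws alone attain the Cramér–Rao bound. Pooling with summary-based posteriors can improve on their mean, as Frazier et al. (2022) observed in a queueing model. In the regular models of Corollary 2 it cannot improve on the local minimax risk of their midrange under bounded losses of the kind in Theorem 1.

## 5 Discussion

Under the conditions above, posteriors from separate analyses generically retain everything needed to match the joint posterior. How many draws are needed to extract it depends on the algorithm. Smooth posteriors store the extra information in corrections of order $n^{-1/2},n^{-1},\dots$. Accept/reject ABC stores it at leading order.

These results concern information, and do not show that the rules are cheap. The rules in Theorems 1 and 2 use model quantities that would have to be simulated, and we have not counted that cost. Theorems 2 and 3 give no rate in $M$. Convergence of the midrange should be expected to be slow, since even for Gaussian draws its Monte Carlo error is of order $(\log M)^{-1/2}$. Theorem 3 also makes no claim for arbitrary joint growth of $M$ and $n$. We have not treated overlapping summaries, incompatible summaries or dependent draws.

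## Appendix: Proofs

### A.1 Lemmas for smooth posteriors

The $M_j$ are polynomially bounded. By Assumption 2(i), conditioning every posterior on $\Theta_0$ changes the joint law of the summaries and draws by $o(1)$ in total variation. We do so throughout A.1–A.2.

In this subsection we fix one analysis and drop $j$. Write $b_0=b(\theta_0)$, $J_n=J+R_n/n$ and $t=\sqrt n(\theta-\theta_0)$.

Let $s=b_0+x_n/\sqrt n$ with $x_n\to x$. Taylor's theorem and strong convexity give
$$\exp[-n\{J_n(\theta_0+t/\sqrt n,s)-J_n(\theta_0,s)\}]\to\exp\big(t^\top L_1x-\tfrac12t^\top\Sigma^{-1}t\big), \tag{A.1}$$
and the left side is at most $Ce^{-\|t\|^2/C}$. Hence the posterior of $t$ converges to $N(\Sigma L_1x,\Sigma)$ in total variation and in all moments.

**Lemma 1.** *Let $K_{m,n}(s)$ be $n^{m-1}$ times the $m$th posterior cumulant of $\theta$. Uniformly near $b_0$, both $K_{m,n}-K_m$ and its derivative in $s$ are $O(1/n)$. Moreover,*
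$$\dot K_mx=\Sigma^{\otimes m}L_mx+(\text{a linear function of }L_1x,\dots,L_{m-1}x). \tag{A.2}$$

*Proof.* For $(\tau,s)$ near $(0,b_0)$, the maximiser defining $J^*$ is interior and nondegenerate. The Morse lemma with parameters gives smooth local coordinates $w$ in which $\tau^\top\theta-J=J^*-\|w\|^2/2$. Inserting a smooth cutoff, we obtain
$$\int_{\Theta_0}e^{n\tau^\top\theta-nJ-R_n}\,d\theta=n^{-p/2}e^{nJ^*}\Big\{\int n^{p/2}e^{-n\|w\|^2/2}a_n(w,\tau,s)\,dw+e_n(\tau,s)\Big\}.$$
Here $e_n\ge0$ and its derivatives are exponentially small. The amplitude $a_n\ge0$ has derivatives bounded uniformly in $n$, and is bounded below near $w=0$. So the logarithm of the term in braces has bounded derivatives of every order. The $m$th cumulant is $n^{-m}\nabla_\tau^m$ of the logarithm of the left side at $\tau=0$, which proves the first claim.

Let $\theta(\tau)$ be the maximiser at $s=b_0$. Then $\theta(0)=\theta_0$ and $\nabla\theta(0)=\Sigma$. The envelope theorem gives $\nabla_sJ^*(\tau,b_0)=\eta\{\theta(\tau)\}$. Differentiating $m$ times gives (A.2). ∎

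We next choose coordinates in which the first $r$ posterior cumulants do not depend on the component in $\mathcal N$. If $r=0$ or $\mathcal N=\{0\}$, let $\Psi_n$ be the identity.

Otherwise, maximal rank and (A.2) show that $\dot T=(\dot K_1,\dots,\dot K_r)$ is onto, with kernel $\mathcal N$. With $T_n=(K_{1,n},\dots,K_{r,n})$, set
$$\Psi_n(x)=\dot T^+\sqrt n\{T_n(b_0+x/\sqrt n)-T_n(b_0)\}+\mathrm{proj}_{\mathcal N}\,x.$$
By Lemma 1, $\Psi_n$ converges to the identity in $C^1$ on compact sets. Modify it outside a slowly growing ball so that it becomes a global diffeomorphism with the same property.

Let $P_{n,y}$ be the posterior of $t$ when $\Psi_n(X_n)=y$. For $y$ outside a slowly growing ball, use $P_{n,0}$ instead. This affects an event of vanishing probability. For fixed $u\in\mathcal N^\perp$ and $v\in\mathcal N$, and large $n$, the laws $P_{n,u}$ and $P_{n,u+v}$ have the same moments up to order $r$.

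**Lemma 2.** *Fix $u\in\mathcal N^\perp$ and let $t_1,\dots,t_M$ be iid from $P_{n,u}$. There are statistics $\Delta_n\in\mathcal N$, depending on $u$ and the draws, such that for every $v\in\mathcal N$,*
$$\sum_{i=1}^M\log\frac{dP_{n,u+v}}{dP_{n,u}}(t_i)=v^\top\Delta_n-\tfrac c2\,v^\top G_{r+1}v+o_p(1),\qquad v^\top\Delta_n\Rightarrow N(0,c\,v^\top G_{r+1}v).$$

*Proof.* If $r=0$, then $u=0$ and eventually $M=c$. The claim follows from (A.1), with $v^\top\Delta_n=\sum_it_i^\top L_1v$.

Let $r\ge1$, and let $s,s'$ be the summaries corresponding to $u$ and $u+v$. Since $\sqrt n(s'-s)\to v$,
$$D_n(\theta):=-\sqrt n\{J_n(\theta,s')-J_n(\theta,s)\}\to\eta(\theta)^\top v$$
uniformly on $\Theta_0$, together with all derivatives. The likelihood ratio of one draw is proportional to $e^{g_n}$, where
$$g_n(t)=\sqrt n\{D_n(\theta_0+t/\sqrt n)-D_n(\theta_0)\}.$$
We have $|g_n(t)|\le C\|t\|$, and $g_n\to0$ pointwise because $L_1v=0$. By Taylor's theorem,
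$$n^{r/2}g_n=\phi_n+f_n.$$
Here $\phi_n$ is a polynomial of degree at most $r$ without constant term, $|f_n(t)|\le C\|t\|^{r+1}$, and pointwise
$$f_n(t)\to f(t):=\langle L_{r+1}v,t^{\otimes(r+1)}\rangle/(r+1)!.$$

For $\lambda\in[0,1]$, let $\mathbb E_\lambda$ refer to $P_{n,u}$ tilted by $e^{\lambda g_n}$. By (A.1), these densities have a common Gaussian envelope and converge pointwise to that of $N(\Sigma L_1u,\Sigma)$, uniformly in $\lambda$. For any polynomial $q$ of degree at most $r$, equality of moments gives
$$0=n^{r/2}(\mathbb E_1q-\mathbb E_0q)=\int_0^1\mathrm{Cov}_\lambda(q,\phi_n+f_n)\,d\lambda.$$
This is a linear system for the coefficients of $\phi_n$. Its matrix converges to a nonsingular Gaussian covariance matrix, and its right side converges. Thus $\phi_n$ converges.

Consequently $n^{r/2}g_n$ has a polynomial envelope and converges, up to an additive constant, to the residual $H_v$ of $f$ after projection on polynomials of degree at most $r$ under $N(\Sigma L_1u,\Sigma)$. This residual is the Hermite polynomial with leading term $f$. It is linear in $v$ and has variance $v^\top G_{r+1}v$.

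Define $v^\top\Delta_n=n^{-r/2}\sum_i\{H_v(t_i)-\mathbb E_0H_v\}$. Since $M/n^r\to c$, it differs from $\sum_i\{g_n(t_i)-\mathbb E_0g_n\}$ by a centred term of vanishing variance. Lyapunov's theorem gives its limit law. Finally,
$$M\log\mathbb E_0e^{g_n-\mathbb E_0g_n}=M\int_0^1(1-\lambda)\mathrm{Var}_\lambda(g_n)\,d\lambda\to\tfrac c2\,v^\top G_{r+1}v.\qquad∎$$

### A.2 Proofs of Theorem 1 and Corollary 1

**The limit experiment.** Let $X\sim N(Bh,V)$, and write $X=U+W$ with $U\in\mathcal N^\perp$ and $W\in\mathcal N$. Let $\Gamma_{\mathcal N}$ be the compression of $\Gamma$ to $\mathcal N$. Suppose we observe $U$ and $\Delta$, where
$$\Delta\mid X\sim N(\Gamma_{\mathcal N}W,\Gamma_{\mathcal N}).$$
This is a Gaussian linear model, and
$$\mathrm{Var}(X\mid U,\Delta)=N\{N^\top(V^{-1}+\Gamma)N\}^{-1}N^\top. \tag{A.3}$$
Its score at $h=0$ is $\mathbb E(B^\top V^{-1}X\mid U,\Delta)$. The variance decomposition shows that its information is $\mathcal I_{\rm pool}$.

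**Proof of (ii).** Condition on $X_n=x_n\to x$. Then $\sqrt n\{\widehat K_{j,m}-K_{j,m,n}(S_j)\}$ equals $n^{(m-1)/2}$ times the error of the $m$th sample cumulant of $t$.

If $M_j\to\infty$, then by (A.1), Lyapunov's theorem and the delta method, $\sqrt{M_j}$ times that error is asymptotically centred normal. At a Gaussian law, the influence function of the $m$th cumulant is the $m$th Hermite tensor. Its covariance on symmetric tensors is $m!\,\Sigma_j^{\otimes m}$.

The Monte Carlo error is therefore negligible for $m\le r_j$, and has the covariance specified in $\Xi$ for $m=r_j+1$. For $r_j=0$ this follows directly from (A.1). None of these limits depends on $x$. Lemma 1 now gives, jointly with $X_n\Rightarrow X$,
$$\sqrt n\{\widehat K-\mu(\theta_0)\}\Rightarrow\dot KX+\xi\sim N(Ah,\Omega),$$
where $\xi\sim N(0,\Xi)$ is independent of $X$.

By (A.2), the noiseless coordinates of $\dot KX+\xi$ are equivalent to $U$. Given $U$, the remaining coordinates measure $W$ with precision $\Gamma_{\mathcal N}$. The conditional variance of $X$ is again (A.3), so
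$$A^\top\Omega^+A=\mathcal I_{\rm pool}.$$
This matrix is positive definite. Indeed, the range of $A=\dot KB$ lies in that of $\Omega$, and $A$ contains the block $\Sigma_1L_{1,1}B_1=I_p$.

The rank of $\Omega$ is the rank of $\Xi$ plus the ranks of the maps $(\dot K_{j,m})_{m\le r_j}$. The latter are maximal, so the rank of $\Omega$ is constant near $\theta_0$ and $\Omega^+$ is continuous there. Since $\sqrt n(\widetilde\theta-\theta_0)=O_p(1)$, expanding $\mu(\widetilde\theta)$ in (3.2) gives
$$\sqrt n(\widehat\theta_\star-\theta_0)\Rightarrow\mathcal I_{\rm pool}^{-1}A^\top\Omega^+(\dot KX+\xi)\sim N(h,\mathcal I_{\rm pool}^{-1}). \tag{A.4}$$

**Proof of (i).** By monotone convergence it suffices to treat bounded $\ell$. Apply the maps $\Psi_n$ blockwise. By Assumption 1 and Scheffé's lemma, $\Psi_n(X_n)$ converges in total variation to $N(Bh,V)$. We may therefore assume it has exactly this law, and write it as $U+W$.

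Reveal $U$ to the pooling rule, in addition to the draws. This can only enlarge the class of rules.

Let $\mathbb Q_n$ be the law under which $U$ has its $h=0$ density $f_0$ and the draws are generated with $W=0$. Let $\Lambda_n(u,v)$ be the likelihood ratio of all the draws at $u+v$ against $u$. With $\varphi_V$ the $N(0,V)$ density, the enlarged experiment has density
$$Z_{n,h}=\frac1{f_0(U)}\int_{\mathcal N}\varphi_V(U+v-Bh)\,\Lambda_n(U,v)\,dv$$
relative to $\mathbb Q_n$. Replacing $\Lambda_n$ by $\exp(v^\top\Delta-\frac12v^\top\Gamma v)$ gives the corresponding density $Z_h(U,\Delta)$ of the limit experiment.

Stack the statistics $\Delta_n$ of Lemma 2. For fixed $(u,v)$, the variables $\Lambda_n(u,v)\ge0$ have mean one and a weak limit of mean one, so they are uniformly integrable. Hence, for every $a>0$,
$$\mathbb E_{\mathbb Q_n}\Big[\big|\Lambda_n(u,v)-e^{v^\top\Delta_n-v^\top\Gamma v/2}\big|\,1\{\|\Delta_n\|\le a\}\ \Big|\ U=u\Big]\to0.$$
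The left side is at most $1+e^{a\|v\|}$, which is integrable against $\varphi_V(u+v-Bh)$. Dominated convergence and tightness of $\Delta_n$ give
$$Z_{n,h}=Z_h(U,\Delta_n)+o_{\mathbb Q_n}(1).$$

Under $\mathbb Q_n$, $\Delta_n$ is asymptotically $N(0,\Gamma_{\mathcal N})$ and independent of $U$. The limit of $Z_{n,0}$ is thus positive with mean one. By Le Cam's first and third lemmas, the law at $h=0$ is contiguous to $\mathbb Q_n$, and under it $(U,\Delta_n)$ converges to its $h=0$ law in the limit experiment.

It follows that the enlarged experiment is locally asymptotically normal with information $\mathcal I_{\rm pool}$. The inequality in (i) is the local asymptotic minimax theorem for such experiments (van der Vaart and Wellner, 1996, Theorem 3.11.5).

**Proof of (iii).** By (3.1), $\mathcal I_{\rm pool}=\mathcal I_S$ exactly when $N^\top V^{-1}B=0$. In that case the limit in (A.4) is a linear unbiased estimator based on $(X,\xi)$ with the smallest possible variance. It therefore equals $\mathcal I_S^{-1}B^\top V^{-1}X$, and joint convergence shows that pooling is lossless.

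Otherwise $e^\top\mathcal I_{\rm pool}^{-1}e>e^\top\mathcal I_S^{-1}e$ for some $e$. A lossless rule would then contradict (i) with $\ell(z)=\min\{(e^\top z)^2,1\}$. ∎

**Proof of Corollary 1.** Under (3.3), keep only $\min(M_j,\lfloor n^{\rho_j-1/2}\rfloor)$ draws. Assumption 3 then holds with $r_j=\rho_j$, and $\mathcal N=\{0\}$. So pooling is lossless.

For necessity, fix for each $j$ a nonzero $v_j\in\bigcap_{m<\rho_j}\ker L_{j,m}$, which exists by the definition of $\rho_j$. The vector $v_j^\top(V^{-1}B)_j$ is a rational function of the off-diagonal blocks of $V$. At block-diagonal $V$, its derivative in a block $V_{ji}$ along a direction $E$ is
$$-v_j^\top V_j^{-1}EV_i^{-1}B_i,$$
which is nonzero for some $E$. So the function vanishes only on a null set. Exclude these $k$ null sets.

If (3.3) fails for some $j$, then $M_j\le Cn^{\rho_j-1}$ along a subsequence, for an integer $C$. Supply extra draws so that $M_j=Cn^{\rho_j-1}$ and every other $M_i$ is a large power of $n$. Theorem 1(i) applies with $N^\top V^{-1}B\ne0$, and excludes a lossless rule along that subsequence. ∎

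### A.3 Proof of Theorem 2

Drop the index $j$. We first work under Assumptions 4 and 5, which include the finite-dimensional case. For $x$ in the support of $Z$, define the probability density
$$q_x(h)\propto\Pr(\|Z+Bh-x\|\le\varepsilon).$$
The support is a closed subspace containing $\mathcal H$, so the right side is positive. It is integrable, because for each value of $Z$ the admissible $h$ have volume at most that of $\{h:\|Bh\|\le2\varepsilon\}$. In finite dimensions this limit appears in Frazier et al. (2018) and Li and Fearnhead (2018b).

**Lemma 3.** *If $x_n\to x$, with $x$ in the support of $Z$, then the ABC posterior of $\sqrt n(\theta-\theta_0)$ at $s=b(\theta_0)+x_n/\sqrt n$ converges in total variation to $q_x$.*

*Proof.* Gaussian measures are log-concave. Thus $a\mapsto\Pr(\|Z+Bh-x\|\le a)$ is positive and log-concave on $(0,\infty)$, and hence continuous. The acceptance probability at $\theta_{n,h}$ therefore converges to $\Pr(\|Z+Bh-x\|\le\varepsilon)$.

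By Assumption 4(iii) and Markov's inequality, the acceptance probability is at most $C\{1+\min(\|h\|,\sqrt n)\}^{-p-1}$. Its integral against $\pi(\theta_{n,h})\,dh$ over $\|h\|>\sqrt n$ is $O(n^{-1/2})$. Dominated convergence applies on the rest. ∎

**Lemma 4.** *For the Euclidean norm on $\mathbb R^d$, condition (3.4) implies that $x\mapsto q_x$ is injective.*

*Proof.* Put $\Sigma=(B^\top V^{-1}B)^{-1}$, $Q=\Sigma B^\top V^{-1}$ and $P=V^{-1}-V^{-1}BQ$. Completing the square shows that $q_x$ is the law of
$$Qx+Qw+N(0,\Sigma).$$
Here $w$ is independent of the normal term, and has density proportional to $\exp(-\frac12w^\top Pw-a^\top w)$ on $\|w\|\le\varepsilon$, with $a=Px$.

Suppose $q_x=q_{x'}$, and use primes for quantities built from $x'$. Dividing characteristic functions shows that $Qx+Qw$ and $Qx'+Qw'$ have the same law. Their supports are ellipsoids centred at $Qx$ and $Qx'$, so $Qx=Qx'$. Since $x=BQx+Va$, it remains to prove $a=a'$. We may assume $d>p$, since otherwise $P=0$.

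Write $w=(t,v)$, with $t\in\mathcal U=\mathrm{range}(V^{-1}B)$ and $v\in\mathcal U^\perp$, and partition $a$ and $P$ accordingly. As $Qw$ is a bijective function of $t$, the laws of $t$ and $t'$ agree. Put
$$\delta=\varepsilon^2-\|t\|^2,\qquad z=a_2+P_{21}t.$$
Integrate the Taylor series in $v$ over the ball $\|v\|^2\le\delta$ (Pizzetti's formula). The density of $t$ is then proportional to
$$e^{-t^\top P_{11}t/2-a_1^\top t}\,\delta^{(d-p)/2}\sum_{m\ge0}\gamma_m\delta^m\,p_m(z). \tag{A.5}$$
The constants $\gamma_m$ are positive, and $p_m(z)$ is the $m$th power of the Laplacian applied to $\exp(-\frac12v^\top P_{22}v-z^\top v)$ at $v=0$. The series converges locally uniformly in $(\delta,z)$.

Averaging the same exponential over $v\sim N(0,\lambda I)$ gives, for small $\lambda$,
$$\sum_m\frac{(\lambda/2)^m}{m!}p_m(z)=\det(I+\lambda P_{22})^{-1/2}\exp\Big\{\frac\lambda2z^\top(I+\lambda P_{22})^{-1}z\Big\}.$$
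So $p_0=1$, and $p_{i+1}(z)$ is a nonzero multiple of $z^\top P_{22}^iz$ plus a polynomial in the forms $z^\top P_{22}^lz$ with $l<i$.

Compare (A.5) for $a$ and $a'$ as $\delta\to0$. This shows that $(a_1-a_1')^\top t$ is constant on the sphere $\|t\|=\varepsilon$. Hence $a_1=a_1'$, the normalising constants agree, and
$$\sum_{m\ge1}\gamma_m\delta^m\{p_m(z)-p_m(z')\}=0\quad\text{for }\|t\|<\varepsilon. \tag{A.6}$$

Now consider
$$\alpha_i(t):=z^\top P_{22}^iz-z'^\top P_{22}^iz'=\text{const}+2(a_2-a_2')^\top P_{22}^iP_{21}t.$$
Suppose $\alpha_l\equiv0$ for all $l<i$. The terms of (A.6) with $m\le i$ then vanish, and the next is a nonzero multiple of $\delta^{i+1}\alpha_i(t)$. Dividing by $\delta^{i+1}$ and letting $\delta\to0$ shows that $\alpha_i$ vanishes on the sphere. Being affine, it vanishes identically. By induction, $a_2-a_2'$ is orthogonal to
$$\mathcal W=\sum_{i\ge0}P_{22}^iP_{21}\mathcal U.$$

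The space $\mathcal U\oplus\mathcal W$ is invariant under $P$. Since $P-V^{-1}$ maps into $\mathcal U$, it is invariant under $V^{-1}$, and hence under $V$. It contains $V\mathcal U=\mathrm{range}(B)$, so by (3.4) it is $\mathbb R^d$. Thus $a_2=a_2'$. ∎

**Proof of Theorem 2.** Let $\widehat F$ be the empirical distribution function of the draws from one analysis, and let $F_n(\cdot\mid s)$ be that of the ABC posterior at $s$. Let $\widetilde\theta$ be the first draw, which is $\sqrt n$-consistent by Lemma 3. Define
$$\mathcal C=\{s:\|\widehat F-F_n(\cdot\mid s)\|_\infty\le M^{-1/4}\}.$$
Empirical distribution functions converge at rate $M^{-1/2}$ uniformly over distributions. So $S\in\mathcal C$ with probability tending to one.

By measurable selection, choose $\widehat S\in\mathcal C$ whose distance from $b(\widetilde\theta)$ is within $1/n$ of the infimum, with an arbitrary value if $\mathcal C$ is empty. Comparison with $S$ gives $\widehat X_n:=\sqrt n\{\widehat S-b(\theta_0)\}=O_p(1)$.

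In finite dimensions, Lemma 3 gives convergence uniformly over compact sets of $x$, and continuity of $x\mapsto q_x$. Hence the Kolmogorov distance between $q_{\widehat X_n}$ and $q_{X_n}$ is $o_p(1)$. A continuous injection on a compact set has a uniformly continuous inverse, so Lemma 4 gives $\widehat X_n-X_n=o_p(1)$.

Finally, stack the $\widehat S_j$. The rule $\widetilde\theta+\mathcal I_S^{-1}B^\top V^{-1}\{\widehat S-b(\widetilde\theta)\}$, with matrices evaluated at $\widetilde\theta$, is lossless. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** By Lemma 3 and the Skorokhod representation, for fixed $M$ the localised draws converge jointly to $M$ draws from $q_{X+Bh}$, where $X$ is a copy of $Z$. The density $q_{X+Bh}$ is $q_X$ translated by $h$. This proves the first assertion, and we may take $h=0$.

Let $\Delta(X)\sim N(0,\mathcal I_S)$ be the score of the Gaussian shift. It is an $L^2$ limit of continuous linear maps of $X$, and $\mathrm{Cov}\{l(X),\Delta\}=lB$ for every continuous linear $l$.

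Fix a coordinate vector $e$ and put
$$\sigma^2=e^\top\mathcal I_S^{-1}e,\qquad g=\mathcal I_S^{-1}e/\sigma,\qquad \zeta=g^\top\Delta(X).$$
Then $\|Bg\|_{\mathcal H}=1$ and $e^\top g=\sigma$. Also $\zeta$ is standard normal and independent of $X-\zeta Bg$. We show that the midrange in direction $e$ converges in probability to $\sigma\zeta=e^\top\mathcal I_S^{-1}\Delta$.

*Step 1: a Lipschitz transform of the tail.* Let $C_0$ be twice the volume of $\{h:\|Bh\|\le2\varepsilon\}$. For $x$ in the support of $Z$, define $F(\tau,x)\in[0,\infty)$ by
$$\Phi\{-F(\tau,x)\}=C_0^{-1}\int_{e^\top h>\tau}\Pr(\|Z+Bh-x\|\le\varepsilon)\,dh.$$
By Fubini's theorem, the right side is the expectation of a function of $Z-x$ with values in $[0,\frac12]$. Viewing that function as a test, the Cameron–Martin formula and the Neyman–Pearson lemma give
$$|F(\tau,x+y)-F(\tau,x)|\le\|y\|_{\mathcal H},\qquad y\in\mathcal H. \tag{A.7}$$
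A change of variables gives
$$F(\tau,x+aBg)=F(\tau-a\sigma,x). \tag{A.8}$$
Hence $F$ is nondecreasing and $(1/\sigma)$-Lipschitz in $\tau$.

*Step 2: the Lipschitz bound is attained in the tail.* Approximate $\Delta$ in $L^2$ by a continuous linear map $l_0$, and put $l=e^\top(l_0B)^{-1}l_0$. Then $lB=e^\top$, and the standard deviation $\sigma_l$ of $l(Z)$ can be made arbitrarily close to $\sigma$.

Acceptance of some $h$ with $e^\top h>\tau$ forces $l(Z)\le-\tau+l(x)+\varepsilon\|l\|$. Therefore $F(\tau,x)\ge\{\tau-l(x)-\varepsilon\|l\|\}/\sigma_l$. Together with Step 1, this yields
$$F(\tau,x)/\tau\to1/\sigma\quad\text{as }\tau\to\infty. \tag{A.9}$$

Let $\psi(\tau)=-\log\Phi\{-F(\tau,x)\}$, so that $\psi(\tau)\sim\tau^2/(2\sigma^2)$. Gaussian measures are log-concave, and marginals of log-concave functions are log-concave by Prékopa's theorem. So $\psi$ is convex.

Comparing difference quotients between $\tau$ and $(1\pm\delta)\tau$ shows that the right derivative satisfies $\psi'(\tau)\sim\tau/\sigma^2$. By Mills' ratio, $\psi'\sim F\,\partial_\tau F$. Hence
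$$\partial_\tau F(\tau,x)\to1/\sigma. \tag{A.10}$$

*Step 3: only the efficient direction survives.* A Borel function that is 1-Lipschitz along $\mathcal H$ is square integrable with variance at most one. This is the Gaussian Poincaré inequality (Bogachev, 1998, Chapter 5). By (A.7), $\mathrm{Var}\,F(\tau,X)\le1$.

By (A.8) and Gaussian integration by parts in $\zeta$,
$$\mathrm{Cov}\{F(\tau,X),\zeta\}=-\sigma\,\mathbb E\,\partial_\tau F(\tau,X)\to-1,$$
using (A.10) and bounded convergence. With $m(\tau)=\mathbb EF(\tau,X)$, it follows that
$$\mathbb E\{F(\tau,X)-m(\tau)+\zeta\}^2\le2+2\,\mathrm{Cov}\{F(\tau,X),\zeta\}\to0. \tag{A.11}$$

*Step 4: the extremes.* The function $m$ is continuous and increases to infinity. For large $M$, choose $\tau_M\to\infty$ with $m(\tau_M)=z_M$. By (A.10) and (A.11), for each fixed $a$,
$$F(\tau_M+\sigma\zeta+a,X)=z_M+a/\sigma+o_p(1).$$

Let $W_+$ be the largest value of $e^\top h$ among the draws. Its upper tail probability under $q_X$ is the minimum of $M$ independent uniforms. Thus $\log[M\,\Phi\{-F(W_+,X)\}]=O_p(1)$, and so $F(W_+,X)=z_M+o_p(1)$. Monotonicity of $F$ now gives
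$$W_+=\tau_M+\sigma\zeta+o_p(1).$$

Since $q_{-x}(h)=q_x(-h)$, the same argument applied to $-X$ shows that the smallest value is $W_-=-\tau_M+\sigma\zeta+o_p(1)$. Hence $(W_++W_-)/2\to\sigma\zeta$ in probability. By (A.9), $W_+/z_M\to\sigma$, so $(W_+-W_-)/(2z_M)\to\sigma$. Taking each coordinate vector in turn completes the proof. ∎

**Proof of Corollary 2.** Take $S=\widehat F_n-F_{\theta_0}$ in $L^1(\mathbb R)$, where $\widehat F_n$ is the empirical distribution function of the data, and take $b(\theta)=F_\theta-F_{\theta_0}$. The $L^1$ distance between two such statistics is the 1-Wasserstein distance between the samples.

The Minkowski and Marcinkiewicz–Zygmund inequalities give
$$\big[\mathbb E_\theta\|\sqrt n\{S-b(\theta)\}\|^{p+1}\big]^{1/(p+1)}\le C\int\{F_\theta(1-F_\theta)\}^{1/(p+1)}\,dx.$$
The moment condition bounds the right side uniformly in $\theta$.

In particular $\int\{F_{\theta_0}(1-F_{\theta_0})\}^{1/2}<\infty$. Under this condition the empirical process converges in $L^1$ to the $P_{\theta_0}$-Brownian bridge (del Barrio et al., 1999). By Le Cam's third lemma, its limit under $\theta_{n,h}$ is shifted by
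$$(Bh)(x)=\mathbb E_{\theta_0}\{1(y_1\le x)\,h^\top\dot\ell(y_1)\},$$
where $\dot\ell$ is the score.

The Cameron–Martin space of the bridge consists of the functions $x\mapsto\int_{(-\infty,x]}f\,dP_{\theta_0}$ with $f$ centred and square integrable, and has norm $\|f\|_{L^2(P_{\theta_0})}$. Hence Assumption 5 holds, and $\mathcal I_S$ is the Fisher information.

It remains to check the lower bound in Assumption 4(iii). Differentiability in quadratic mean gives $b(\theta)=B(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ in the supremum norm. The map $B$ stays injective when functions are restricted to a large bounded interval, so the bound holds near $\theta_0$. Away from $\theta_0$ it follows from compactness, injectivity and weak continuity. Theorem 3 therefore applies. ∎
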